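\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,booktabs,enumerate,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\topic}[1]{\vspace{5pt}\noindent{\bf #1:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tbp}{\mathsf{T_{BP}}}
\newcommand{\tma}{\mathsf{T_{MA}}}
\newcommand{\Res}{\mathsf{Rescale}}
\newcommand{\QED}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Primal-Dual Rescaling Algorithm for Linear Programming\\ with $\tO(mnL)$ Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Roos gave a projection and rescaling algorithm that finds a maximum support solution of $Ax=0$, $x\ge0$ with $O(n^4mL)$ arithmetic operations, where $A$ is an $m\times n$ matrix of bit size $L$.
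For $m=\Theta(n)$, the best weakly polynomial bound known for any method is $n^{\omega+o(1)}L$, where $\omega$ is the exponent of matrix multiplication.
We give a deterministic rescaling algorithm that finds exact maximum support solutions of this system and of its dual with $\tO(mnL)$ arithmetic operations on numbers of $\tO(L)$ bits.
It uses only $+,-,\times,\div$ and comparisons, and no fast matrix multiplication.
The algorithm makes $O(L)$ rescalings, and a recursion lets it compute each of them from a copy of the matrix with $O(\log n)$ bits per entry.
Many such entries fit into one operand, and the operation count depends on this.
When every bit operation is charged, the cost is $\tO(m^2nL)$, the usual bound for one exact Gaussian elimination on $A$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Every linear program can be reduced to a homogeneous feasibility problem. We study the problem
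\begin{equation}\label{eq:P}
\text{find } x\in\R^n \quad\text{subject to}\quad Ax=0,\ x\ge0,
\end{equation}
together with its dual
\begin{equation}\label{eq:D}
\text{find } u\in\R^m \quad\text{subject to}\quad A^\top u\ge0 .
\end{equation}
Here $A$ is an integer $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$.
Let $B$ be the set of indices $j$ with $x_j>0$ for some solution of \eqref{eq:P}, and let $N$ be the set with $a_j^\top u>0$ for some solution of \eqref{eq:D}.
By strict complementarity \cite{schrijver}, $B$ and $N$ partition $\{1,\dots,n\}$.
The \emph{maximum support} problem asks for solutions with $x_B>0$ and $A_N^\top u>0$.
Solving it for the matrix $(A,-b)$ solves the general system $Ax=b$, $x\ge0$.

Rescaling algorithms, such as that of Chubanov \cite{chubanov}, have two parts.
A first-order \emph{basic procedure} (BP) finds a cut, and a \emph{main algorithm} (MA) uses the cut to rescale $A$.
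Write $\tma$ for the number of rescalings and $\tbp$ for the cost of finding one.
The primal-dual algorithm of Li, Zhang and Roos \cite{lzr} has $\tma=O(nL)$ and $\tbp=O(n^3m)$, where $L$ is the bit size of $A$.
This gives their main theorem, a bound of $O(n^4mL)$ arithmetic operations.

Better bounds are known (see Table~\ref{tab:comp}).
Randomized interior point methods reach $\tO((mn+m^{2.5})L)$ \cite{bll} and, very recently, $n^{\omega+o(1)}L$ \cite{jkz}. The best announced bound on the matrix multiplication exponent is $\omega\le9/4$ \cite{omega}.
A strongly polynomial algorithm was announced by OpenAI in 2026, and its refinement by Li, Tang and Fang \cite{ltf} uses $O(n^{50})$ operations in our notation.

\topic{Our Motivation}
Each of these weakly polynomial bounds includes at least the cost of one $m\times m$ matrix inversion per unit of $L$, carried out on long numbers.
Yet one bit of progress should depend only on the leading bits of a suitably scaled matrix.
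We ask whether a bit of progress can be made as cheaply as a product of $A$ with a vector.

\topic{Our Contribution} We show that it can, up to logarithmic factors.
\begin{enumerate}
\item We define a cut that makes progress on all columns at once, whichever of the two problems has nonzero solutions, so that $\tma=O(L)$. We find it with $\tO(m)$ gradient steps on numbers of $O(\log n)$ bits, which gives $\tbp=\tO(mn)$ (Lemma~\ref{lm:bp}).
\item We show that $T$ consecutive rescalings can be computed from $O(T\log n)$ leading bits of the entries. A recursion then performs them at an amortized cost of $\tO(mn)$ each (Lemma~\ref{lm:rescale}).
\item We obtain a deterministic algorithm for the maximum support problem with $\tO(mnL)$ arithmetic operations on numbers of $\tO(L)$ bits (Theorem~\ref{thm:main}).
Up to logarithms, this improves \cite{lzr} by a factor $n^3$.
For $m=\Theta(n)$ it replaces $n^{\omega+o(1)}L$ by $\tO(n^2L)$, whatever the value of $\omega$.
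In the bit model the algorithm costs $\tO(m^2nL)$, whereas the bounds in \cite{karmarkar,vaidya,gpv} are quadratic in $L$.
\end{enumerate}

\topic{Remark}
The bound $\tO(mnL)$ is in the cost model of \cite{lzr} and of Table~\ref{tab:comp}, where an arithmetic operation has unit cost.
Up to logarithms, our operands are no longer than the $O(L)$ bits used by Karmarkar \cite{karmarkar} and Vaidya \cite{vaidya}.
We do rely on the unit cost, because we store many short numbers in one operand. The running time on a Turing machine is $\tO(m^2nL)$.
For $n\ge m^{1.5}$ our operation count matches that of \cite{bll} up to logarithms, and the gain in that model is determinism.
The bound of \cite{ltf} is smaller than ours once $L$ exceeds about $n^{49}/m$.
Our constants are large, and we report no experiments.

\topic{Organization}
Section~\ref{sec:pre} fixes notation and reviews the tools and the earlier algorithms.
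Section~\ref{sec:dual} solves \eqref{eq:D} and finds $B$.
Section~\ref{sec:primal} solves \eqref{eq:P} on these columns.
Section~\ref{sec:pd} combines the two, and Section~\ref{sec:con} concludes.
The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

An \emph{operation} is an addition, subtraction, multiplication, division or comparison. There is no floor function and no access to bits.
The notation $\tO$ hides factors polynomial in $\log(nL)$, and $\|\cdot\|$ is the Euclidean or spectral norm.
We write $t^+=\max\{t,0\}$, and $\1$ is the all-ones vector.

We assume $n\ge2$. We also assume that $A$ has no zero column, since such a column can be deleted after setting $x_j=1$.
The only properties of the integer $L$ that we use are
\begin{equation}\label{eq:L}
L\ge m,\qquad 2^L\ge n,\qquad |\det A'|\le2^L\ \text{ for every square submatrix $A'$ of $A$}.
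\end{equation}
The bit size has these properties, and any smaller known value with them may be used. They imply $\|a_j\|\le2^{2L}$.
Rational matrices are covered by clearing the denominators of each column.

For a matrix $A$ with nonzero columns put $\hat a_j=a_j/\|a_j\|$. We define the violation of a vector, Goffin's condition number \cite{goffin}, and a distance between matrices by
\[
\nu_A(v)=\max_j\,(-\hat a_j^\top v)^+,\qquad
\rho(A)=\max_{\|u\|=1}\min_j\hat a_j^\top u,\qquad
d(A,A')=\max_j\|\hat a_j-\hat a_j'\| .
\]
None of them changes when a column is multiplied by a positive number.
We have $\rho(A)<0$ exactly when $u=0$ is the only solution of \eqref{eq:D}, and then $|\rho(A)|=\min_{\|u\|=1}\nu_A(u)$.

Let $r$ be the least power of two with $r\ge1+\log_2n$. Set
\[
\kappa=2^{23}m,\qquad \gamma=2^{13}r^2,\qquad R=\text{the least power of two with }R\ge4r\kappa\gamma .
\]
Thus $R=O(m\log^3n)$. With these same parameters, our procedures apply to any matrix with at most $m$ rows and at most $n$ columns.

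\subsection{Classic Tools}

Call a number \emph{$p$-short} if it is an integer multiple of $2^{-p}$ of absolute value at most $2^p$. A vector or matrix is $p$-short if its entries are.
The first tool is Kronecker substitution, also called binary segmentation \cite{pan}.

\begin{lemma}\label{lm:pack}
Let $p\ge\log_2(2n)$ be an integer. The following can be done with numbers of $O(m+p)$ bits in addition to the length of the input numbers.
\begin{enumerate}[(i)]
\item A number of absolute value at most $2^p$ can be truncated toward zero to a multiple of $2^{-p}$ with $O(p)$ operations.
\item Let $M$ be a $p$-short $k\times l$ matrix with $\min\{k,l\}\le m$ and $\max\{k,l\}\le n$. After $O(mnp)$ operations of preprocessing, $Mv$ can be computed exactly with $O(np)$ operations for any $p$-short vector $v$.
\end{enumerate}
Hence a product of two $p$-short matrices costs $O(mnp)$ operations if two of its three dimensions are at most $m$ and the third is at most $n$.
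\end{lemma}

The second tool is the Newton--Schulz iteration for the inverse.

\begin{lemma}\label{lm:inv}
Let $p\ge\log_2(2n)$, let $K\le2^p$ be a power of two, and let $2^{-p}\le\epsilon\le1/4$.
Let $S$ be a symmetric $p$-short matrix of order at most $m$ with $I\preceq S\preceq KI$.
An $O(p)$-short matrix $X$ with $\|I-XS\|\le\epsilon$ can be computed with $O(\log(Kp))$ products and truncations of $O(p)$-short matrices.
\end{lemma}

The third tool is Cramer's rule.

\begin{lemma}\label{lm:cramer}
Let $A$ be an integer matrix of full row rank, with nonzero columns, that satisfies \eqref{eq:L}.
\begin{enumerate}[(i)]
\item The inverse of a nonsingular submatrix has entries of absolute value at most $2^L$.
\item For $j\in B$, some solution of \eqref{eq:P} has $x_j\ge1$ and $\|x\|_\infty\le2^L$.
\item For $j\in N$, some solution of \eqref{eq:D} has $a_j^\top u\ge1$ and $\|u\|\le2^{2L}$.
\item If $N=\emptyset$, then $\rho(A)\le-2^{-5L}$.
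\end{enumerate}
\end{lemma}

These three lemmas are standard. Appendix~\ref{app:tools} proves them in the form needed here.

\subsection{Related Algorithms}

\topic{Rescaling the columns}
The algorithms of \cite{chubanov,lzr} multiply $A$ on the right by a diagonal matrix, and a cut may improve only one coordinate.
Pe\~na and Soheili \cite{ps} analyze this approach to the maximum support problem for real data.

\topic{Rescaling the rows}
Betke \cite{betke} and Dunagan and Vempala \cite{dv} multiply $A$ on the left by a rank-one update of the identity.
Dadush, V\'egh and Zambelli \cite{dvz}, and Hoberg and Rothvoss \cite{hr}, use updates of higher rank built from sums $\sum_jx_j\hat a_j\hat a_j^\top$.
These are the closest earlier algorithms, and our rescaling matrices have their form.
They measure progress by a volume and use $O(mL)$ rescalings.
Accelerated gradient steps were brought into basic procedures by Soheili and Pe\~na \cite{sp}.

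\topic{Long steps}
Jiang, Kyng and Z\"ocklein \cite{jkz} also use $O(L)$ phases, each made of a matrix inversion and a first-order method. Their inner method is randomized and costs $\tO(n^2)$.
A diagonal rescaling that improves all primal and dual solutions at once appears in \cite[Theorem~7]{ltf}, where it is computed from $O(n)$ auxiliary linear programs.

\topic{Working with leading bits}
Computing a transformation from leading bits, and doing so recursively, is the idea of the fast greatest common divisor algorithms of Lehmer, Knuth and Sch\"onhage \cite{schonhage}.
Novocin, Stehl\'e and Villard \cite{nsv} applied it to lattice reduction. We apply it to rescaling.

\begin{table}[!ht]
\caption{Arithmetic operations. Methods stated for accuracy $\epsilon$ are listed with $\log(1/\epsilon)=O(L)$, and $\alpha$ is the dual exponent of matrix multiplication.}\label{tab:comp}
\vspace{1mm}\centering
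\begin{tabular}{llc}
\toprule
Algorithm & Operations & Deterministic\\
\midrule
Li--Zhang--Roos \cite{lzr} & $O(n^4mL)$ & yes\\
Chubanov \cite{chubanov} & $O(n^4L)$ & yes\\
Dadush--V\'egh--Zambelli \cite{dvz}, for \eqref{eq:P} & $O((m^3n+mn^2)L)$ & yes\\
Vaidya \cite{vaidya} & $O((m^2n+mn^{1.5})L)$ & yes\\
Cohen--Lee--Song \cite{cls}, van den Brand \cite{brand} & $(n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6})n^{o(1)}L$ & in \cite{brand}\\
van den Brand et al.\ \cite{bll} & $\tO((mn+m^{2.5})L)$ & no\\
Jiang--Kyng--Z\"ocklein \cite{jkz} & $n^{\omega+o(1)}L$ & no\\
Li--Tang--Fang \cite{ltf} & $O(n^{50})$ & yes\\
This paper & $\tO(mnL)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Our Dual Algorithm}\label{sec:dual}

A rescaling replaces $A$ by $GA$ for an invertible $G$. This keeps the solutions of \eqref{eq:P} and maps a solution $u$ of \eqref{eq:D} to $G^{-\top}u$.

\begin{definition}
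A \emph{cut} for a matrix $A$ with nonzero columns is a pair $(G,y)$ such that
\begin{align}
&\|G\|,\ \|G^{-1}\|,\ \|y\|\le R, \tag{C0}\label{C0}\\
&\|Ga_j\|\le\|a_j\|+a_j^\top y &&\text{for all }j, \tag{C1}\label{C1}\\
&4\|G^{-\top}v\|\le\|v\|+R\,\nu_A(v) &&\text{for all }v. \tag{C2}\label{C2}
\end{align}
\end{definition}

By \eqref{C2}, every dual solution becomes at least four times shorter while keeping its slacks.
By \eqref{C1}, a column can grow only as far as $y$ gives it positive slack.
The definition is invariant under positive scaling of the columns.

\subsection{Basic Procedure (BP)}

The BP receives a matrix $C$ with columns $c_j$ and keeps a set $U$ of at most $k$ undecided columns. In each round it approximately minimizes
\begin{equation}\label{eq:f}
f(z)=\frac{\|z\|^2}{2R^2}+\frac1{2k}\sum_{j\in U}\Big(\big(2-c_j^\top z/\gamma\big)^+\Big)^2+\ln\Big(1+\frac1n\sum_je^{-c_j^\top z}\Big).
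\end{equation}
The second term asks for large slack on $U$, and the third keeps every constraint nearly satisfied.
Columns that receive large slack are decided. The others are added to a Gram matrix $S$, and a trace bound shows that all but $k/2$ of them become short under $S^{-1}$.

\begin{algorithm}[!htb]
\caption{Basic Procedure for the Dual Problem}\label{alg:bp}
\begin{algorithmic}[1]
\REQUIRE an $O(\log n)$-short matrix $C$ with $1/4\le\|c_j\|\le1$
\STATE $U=$ the set of all column indices, $S=I$, $y=0$
\FOR{$k=2^{r-1},2^{r-2},\dots,1$}
\STATE find $z$ within distance $1$ of the minimizer of \eqref{eq:f} (Lemma~\ref{lm:grad})
\STATE $y=y+z/(64r^2)$
\STATE $J=\{j\in U: c_j^\top z\le\gamma/2\}$
\STATE $S=S+\frac{\kappa}{k}\sum_{j\in J}c_jc_j^\top$
\STATE find $X$ with $\|I-XS\|\le2^{-22}$ (Lemma~\ref{lm:inv})
\STATE $U=\{j\in J: c_j^\top Xc_j>2^{-21}\}$
\ENDFOR
\RETURN $G=32X$ and $y$
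\end{algorithmic}
\end{algorithm}

Line 3 uses Nesterov's accelerated gradient method \cite{nesterov} with truncated iterates. It is analyzed in Appendix~\ref{app:grad}.

\begin{lemma}\label{lm:grad}
Let $C$ and $k$ be as in Algorithm~\ref{alg:bp}, and let $|U|\le k$. An $O(\log n)$-short vector within distance $1$ of the minimizer of \eqref{eq:f} can be found in $O(R\log R)$ iterations, with $\tO(mn)$ operations in total.
\end{lemma}

The BP always returns a cut, and this cut remains valid when the matrix is perturbed. The proof is in Appendix~\ref{app:bp}.

\begin{lemma}\label{lm:bp}
Algorithm~\ref{alg:bp} uses $\tbp=\tO(mn)$ operations. Its output is $O(\log n)$-short and is a cut for every matrix $A$ with $d(A,C)\le R^{-2}$.
\end{lemma}

\subsection{Main Algorithm (MA)}

A \emph{chain of length $T$} for $A$ is a sequence $(G_1,y_1),\dots,(G_T,y_T)$ in which $(G_t,y_t)$ is a cut for $\Gamma_{t-1}A$. Here $\Gamma_0=I$ and $\Gamma_t=G_t\cdots G_1$. The \emph{result} of the chain is the pair
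\[
\Gamma=\Gamma_T,\qquad y=\sum_{t=1}^T\Gamma_{t-1}^\top y_t .
\]
The vector $y$ has bounded violation on all columns and exponentially growing slack on $N$ (Appendix~\ref{app:chain}).

\begin{lemma}\label{lm:chain}
Let $(\Gamma,y)$ be the result of a chain of length $T$ for $A$. Then $a_j^\top y\ge-\|a_j\|$ for all $j$. Moreover, every nonzero solution $u$ of \eqref{eq:D} gives
\[
a_j^\top y\ge4^T\,\frac{a_j^\top u}{\|u\|}-\|a_j\|\qquad\text{for all }j.
\]
\end{lemma}

Forming every matrix $\Gamma_tA$ would be too expensive, because its entries are long. Algorithm~\ref{alg:rescale} keeps only the bits that the next $T$ rescalings need.

\begin{algorithm}[!htb]
\caption{$\Res(A,T)$, for $T$ a power of two}\label{alg:rescale}
\begin{algorithmic}[1]
\STATE multiply each column of $A$ by a power of two so that its norm lies in $(1/2,1]$
\STATE truncate the entries toward zero to multiples of $R^{-4T-1}$, and call the matrix $C$
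\IF{$T=1$}
\RETURN the output of Algorithm~\ref{alg:bp} on $C$
\ENDIF
\STATE $(\Gamma',y')=\Res(C,T/2)$
\STATE $(\Gamma'',y'')=\Res(\Gamma'C,T/2)$
\RETURN $(\Gamma''\Gamma',\ y'+\Gamma'^\top y'')$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:rescale}
The $T$ outputs of Algorithm~\ref{alg:bp} during $\Res(A,T)$ form a chain for every $A'$ with $d(A,A')\le R^{-4T}$, and in particular for $A$.
The call returns the result of this chain, which is $O(T\log n)$-short.
If $A$ is $O(T\log n)$-short, the call uses $mnT\log^{O(1)}(nT)$ operations.
\end{lemma}

The proof is in Appendix~\ref{app:rescale}. The MA runs one chain and then makes the constraints in $B$ tight.

\begin{algorithm}[!htb]
\caption{Main Algorithm for the Dual Problem}\label{alg:dual}
\begin{algorithmic}[1]
\STATE $(\Gamma,y)=\Res(A,T)$, where $T$ is the least power of two with $T\ge6L$
\STATE $B=\{j:a_j^\top y\le2^{4L}\}$
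\STATE by Gaussian elimination, find a nonsingular submatrix $A_{HJ}$ of $A_B$ of maximum order
\STATE solve $A_{HJ}^\top z_H=A_J^\top y$, and set the other coordinates of $z$ to zero ($z=0$ if $B=\emptyset$)
\RETURN $B$, the row set $H$, and $u=y-z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dual}
Algorithm~\ref{alg:dual} finds the set $B$ and a maximum support solution of \eqref{eq:D} with $\tO(mnL)$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:dual}.

\section{Our Primal Algorithm}\label{sec:primal}

Once $B$ is known, we may restrict the problem to these columns. So in this section we assume that \eqref{eq:P} has a positive solution.

\subsection{Basic Procedure for the Primal Problem}

For a well-conditioned matrix we use the coordinate steps of \cite{dv,dvz}, with step lengths rounded to powers of two. They are analyzed in Appendix~\ref{app:bpp}.

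\begin{algorithm}[!htb]
\caption{Basic Procedure for the Primal Problem}\label{alg:bpp}
\begin{algorithmic}[1]
\REQUIRE a matrix $\bar A$ with column norms in $(1/2,1]$
\STATE truncate the entries toward zero to multiples of $2^{-r}R^{-4}$, and call the matrix $C$
\STATE $x=\1$, $v=C\1$
\WHILE{$\|v\|>1/(32R)$}
\STATE choose $j$ minimizing $c_j^\top v$, and let $t$ be the largest power of two with $t\le\|v\|/(8R)$
\STATE $x_j=x_j+t$, $v=v+tc_j$
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:bpp}
Suppose $\rho(\bar A)\le-1/(2R)$. Then $16R^2\bar A\bar A^\top\succeq I$. Algorithm~\ref{alg:bpp} stops after $O(R^2\log n)$ iterations and $\tO(m^2n)$ operations, with $x\ge\1$ and $\|\bar Ax\|\le1/(16R)$.
\end{lemma}

\subsection{Main Algorithm for the Primal Problem}

The cuts of Section~\ref{sec:dual} also improve the conditioning of the primal problem (Appendix~\ref{app:rho}).

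\begin{lemma}\label{lm:rho}
If $\rho(A)<0$ and $(G,y)$ is a cut for $A$, then $\rho(GA)<0$ and
$|\rho(GA)|\ge\min\{2|\rho(A)|,\ 1/(2R)\}$.
\end{lemma}

The MA rescales until Lemma~\ref{lm:bpp} applies. It then projects the output of the BP onto the null space, first approximately and then exactly. The two stages keep the numbers short.

\begin{algorithm}[!htb]
\caption{Main Algorithm for the Primal Problem}\label{alg:primal}
\begin{algorithmic}[1]
\STATE $(\Gamma,y)=\Res(A,T)$, where $T$ is the least power of two with $T\ge6L$
\STATE $\bar A=\Gamma AD$, where the diagonal matrix $D$ of powers of two puts the column norms in $(1/2,1]$
\STATE let $\bar x$ be the output of Algorithm~\ref{alg:bpp} on $\bar A$
\STATE $S=16R^2\bar A\bar A^\top$; find $X$ with $\|I-XS\|\le R^{-3T}$ (Lemma~\ref{lm:inv})
\STATE $x=D(\bar x-16R^2\bar A^\top X^\top\bar A\bar x)$
\STATE by Gaussian elimination, find a basis $A_J$ of $A$, and set $x_J=x_J-A_J^{-1}Ax$
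\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:primal}
If \eqref{eq:P} has a positive solution, then Algorithm~\ref{alg:primal} finds one with $\tO(mnL)$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:primal}.

\section{Our Primal-Dual Algorithm}\label{sec:pd}

The primal-dual algorithm first runs Algorithm~\ref{alg:dual} to obtain $B$, $H$ and $u$, and sets $x_N=0$.
If $B\ne\emptyset$, it obtains $x_B$ by running Algorithm~\ref{alg:primal} on the submatrix $A_{HB}$.

\begin{theorem}\label{thm:main}
Let $A$ be an integer $m\times n$ matrix of rank $m$, and let $L$ be its bit size or any given integer satisfying \eqref{eq:L}.
The primal-dual algorithm is deterministic and returns rational vectors $x$ and $u$ with
\[
Ax=0,\qquad x\ge0,\qquad A^\top u\ge0,\qquad x+A^\top u>0 .
\]
It makes $O(L)$ rescalings and uses $\tO(mnL)$ operations on numbers of $\tO(L)$ bits.
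It can also be implemented with $\tO(m^2nL)$ bit operations.
\end{theorem}

A general program $\min\{c^\top x:Ax=b,\ x\ge0\}$ of bit size $L$ is therefore solved with $\tO(n^2L)$ operations.
Indeed, its optimality conditions form a system with $O(n)$ rows and columns whose subdeterminants are at most $2^{O(L)}$ in absolute value.

One aim of \cite{lzr} was to balance the cost of feasible and infeasible instances. Our procedures give the same condition-based bound for both, also for real data.

\begin{theorem}\label{thm:real}
Let $A$ be a real matrix of rank $m$ with nonzero columns and $\rho(A)\ne0$, and put $\ell=\log_2(2/|\rho(A)|)$.
Without knowing $\rho(A)$, one can find either $u$ with $A^\top u>0$ or $x>0$ with $Ax=0$, using $mn(\ell+m)\log^{O(1)}(n\ell)$ operations on real numbers.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\section{Conclusion}\label{sec:con}

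A rescaling algorithm solves the maximum support problem with $\tO(mn)$ arithmetic operations per unit of $L$.
In the bit model its dominant cost is the $\tO(m)$ matrix-vector products in each call of the basic procedure.
These products are sequential, so fast matrix multiplication does not apply to them directly.
We leave open whether a cut can be found deterministically with $nm^{\omega-1+o(1)}\log^{O(1)}n$ bit operations.

\appendix
\section{Missing Proofs}\label{app}

Norms are compared through their squares, so no square roots are computed.
Fraction-free Gaussian elimination on a submatrix of $A$ takes $O(m^2n)$ operations on numbers of $O(L)$ bits, because its intermediate entries are subdeterminants \cite{schrijver}.
This is $O(mnL)$, since $L\ge m$.

\subsection{Proofs of Lemmas \ref{lm:pack}--\ref{lm:cramer}}\label{app:tools}

\topic{Lemma \ref{lm:pack}}
For (i), find the binary digits of the absolute value from the top. Each digit takes one comparison and at most one subtraction.

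For (ii), multiply $M$ and $v$ by $2^p$. They become integral, and $|(Mv)_i|\le n16^p<2^{5p}$.
Put $q=5p+1$ and $h=\lceil m/p\rceil$, and split the rows into blocks of at most $h$ rows.
For a block with rows numbered $i=0,1,\dots$, precompute $w_0=\sum_i2^{qi+q-1}$ and $w_j=\sum_i2^{qi}M_{ij}$ for $j=1,\dots,l$. Then
\[
w_0+\sum_{j=1}^lw_jv_j=\sum_i2^{qi}\big((Mv)_i+2^{q-1}\big).
\]
Each bracket is an integer in $(0,2^q)$, so it is a digit of the left side in base $2^q$. The digits are found as in (i).
The total cost is $O(l\lceil k/h\rceil+kq)=O(klp/m+l+kp)=O(np)$, and the numbers have $O(qh)=O(m+p)$ bits.
A matrix product of the stated shape consists of at most $m$ such products, after transposing if necessary. \QED

\topic{Lemma \ref{lm:inv}}
Start from $X=I/K$ and repeat $X\leftarrow2X-XSX$, which squares $I-XS$.
After each step truncate $X$ to $O(p)$ bits, so that $XS$ changes by at most $\eta=\epsilon^2/(8K)$ in norm.
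The residual norms satisfy $e_0\le1-1/K$ and $e_{t+1}\le e_t^2+\eta$.
While $e_t\ge1/2$, induction gives $1-e_{t+1}\ge\frac32(1-e_t)-\eta\ge\frac54(1-e_t)$.
While $\epsilon<e_t<1/2$, we have $\frac98e_{t+1}\le(\frac98e_t)^2$.
Once $e_t\le\epsilon$, this remains true.
So $O(\log K+\log p)$ steps suffice, and $\|X\|\le2$ throughout. \QED

\topic{Lemma \ref{lm:cramer}}
Part (i) is Cramer's rule.
The solution sets of \eqref{eq:P} and \eqref{eq:D} are pointed cones. Each extreme ray has an integer generator whose entries are, up to sign, zero, one or subdeterminants of $A$. This gives (ii) and (iii).

For (iv), a positive solution of \eqref{eq:P} exists, so the columns generate the whole space as a cone.
Let $\|u\|=1$, and choose a signed coordinate vector $e$ with $e^\top u\le-1/\sqrt m\le-2^{-L}$.
By Carath\'eodory's theorem and (i), $e=A_Jx$ for a basis $A_J$ and some $0\le x\le2^L\1$.
Hence some $j\in J$ has $a_j^\top u\le-2^{-L}/(m2^L)\le-2^{-3L}$, and so $\hat a_j^\top u\le-2^{-5L}$. \QED

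\subsection{Proof of Lemma \ref{lm:grad}}\label{app:grad}

Put $\lambda=R^{-2}$. The gradient of \eqref{eq:f} is
\begin{equation}\label{eq:grad}
\nabla f(z)=\lambda z-\sum_j\xi_j(z)c_j,\qquad
\xi_j(z)=\frac{[j\in U]}{k\gamma}\Big(2-\frac{c_j^\top z}{\gamma}\Big)^++\frac{e^{-c_j^\top z}}{n+\sum_ie^{-c_i^\top z}},
\end{equation}
where $[j\in U]$ is $1$ on $U$ and $0$ elsewhere.
The three terms of $f$ are nonnegative and convex, and their gradients have Lipschitz constants at most $\lambda$, $\gamma^{-2}$ and $1$.
So $f$ is $\lambda$-strongly convex and $\nabla f$ is $4$-Lipschitz.
Let $z^*$ be the minimizer and $f^*=f(z^*)$. Then
\begin{equation}\label{eq:fstar}
\tfrac\lambda2\|z^*\|^2\le f^*\le f(0)\le2+\ln2\le3,\qquad\text{so }\|z^*\|\le3R .
\end{equation}

\topic{One exact step}
Let $\theta=1/(2R)$, so that $\theta^2/\lambda=1/4$. Starting from $z=s=0$, Nesterov's method repeats
\[
w=\frac{z+\theta s}{1+\theta},\quad g=\nabla f(w),\quad z'=w-\frac g4,\quad \bar s=(1-\theta)s+\theta w,\quad s'=\bar s-\frac\theta\lambda g .
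\]
Let $V(z,s)=f(z)-f^*+\frac\lambda2\|s-z^*\|^2$. Using $f(z')\le f(w)-\|g\|^2/8$ and expanding the square,
\[
V(z',s')\le f(w)-f^*-\theta g^\top(\bar s-z^*)+\tfrac\lambda2\|\bar s-z^*\|^2 .
\]
Since $\theta(s-w)=w-z$, we have $\theta(\bar s-z^*)=(1-\theta)(w-z)+\theta(w-z^*)$. By convexity of the squared norm, the right side is at most
\[
(1-\theta)\Big[f(w)+g^\top(z-w)-f^*+\tfrac\lambda2\|s-z^*\|^2\Big]
+\theta\Big[f(w)+g^\top(z^*-w)+\tfrac\lambda2\|w-z^*\|^2-f^*\Big].
\]
The first bracket is at most $V(z,s)$ by convexity, and the second is at most $0$ by strong convexity. Hence $V(z',s')\le(1-\theta)V(z,s)$.

\topic{Truncated steps}
We compute $z'$ and $s'$ with errors of norm at most $\eta=R^{-4}$.
If $V(z',s')\le4$, then $\|\nabla f(z')\|\le\sqrt{32}<6$ and $\lambda\|s'-z^*\|\le1$. So the errors raise $V$ by at most $6\eta+2\eta^2+\eta+\eta^2\le10\eta$.
By \eqref{eq:fstar}, $V(0,0)\le3$. By induction, after $t$ steps
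\[
V\le3(1-\theta)^t+10\eta/\theta=3(1-\theta)^t+20R^{-3}\le4 .
\]
In particular all iterates have norm at most $6R$.
After $O(R\log R)$ steps we have $\frac\lambda2\|z-z^*\|^2\le V\le\lambda/2$, as required.

\topic{Cost}
For accuracy $\eta$ it suffices to truncate $w$ with error $R^{-7}$, to evaluate each $\xi_j$ there with error $R^{-7}/n$, and to truncate the new iterates with error $R^{-5}$. All these vectors are $O(\log n)$-short.
To evaluate the last fraction in \eqref{eq:grad}, multiply its numerator and denominator by $e^{-\sigma}$, where $\sigma=\max_i(-c_i^\top w)^+$.
The exponents are then nonpositive and the denominator is at least $1$.
Exponentials below $n^{-c}$, for a large constant $c$, are replaced by zero. The others are computed from $O(\log n)$ terms of the Taylor series.
So an iteration consists of one product with $C^\top$, one with $C$, and $O(n\log n)$ operations on numbers of $O(\log^2n)$ bits.
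By Lemma~\ref{lm:pack} it costs $O(n\log n)$ operations, after a single preprocessing of $C$ and $C^\top$. \QED

\subsection{Proof of Lemma \ref{lm:bp}}\label{app:bp}

\topic{Every column is decided}
We show that $|U|\le k$ at the start of each round. This holds initially, because $2^{r-1}\ge n$.
As $S\succeq I$, Line 7 gives
\begin{equation}\label{eq:test}
|c_j^\top Xc_j-c_j^\top S^{-1}c_j|=|c_j^\top(XS-I)S^{-1}c_j|\le2^{-22}.
\end{equation}
So every $j$ kept in Line 8 has $c_j^\top S^{-1}c_j>2^{-22}$.
Since $\frac\kappa k\sum_{j\in J}c_jc_j^\top\preceq S$, taking the trace against $S^{-1}$ gives $\sum_{j\in J}c_j^\top S^{-1}c_j\le mk/\kappa=2^{-23}k$.
Hence at most $k/2$ indices are kept, and $U$ is empty after the last round.

\topic{One round}
By \eqref{eq:fstar}, the third term of $f(z^*)$ is at most $3$. So $c_j^\top z^*\ge-3-\ln n$ for all $j$, and therefore
\begin{equation}\label{eq:slack}
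c_j^\top z\ge-4-\ln n\ge-4r\quad\text{for all }j,\qquad \|z\|\le3R+1 .
\end{equation}
Let $\xi_j=\xi_j(z^*)\ge0$. By \eqref{eq:grad}, $\sum_j\xi_jc_j=\lambda z^*$, which has norm at most $3/R$.
Since $c_j^\top z^*\ge-\gamma$, we have $\sum_j\xi_j\le3/\gamma+1\le2$.
For $j\in J$ we have $c_j^\top z^*\le\gamma/2+1\le\gamma$, and so $\xi_j\ge1/(k\gamma)$.

For any $v$, put $\mu(v)=\max_j(-c_j^\top v)^+$. Then $|c_j^\top v|\le c_j^\top v+2\mu(v)$, and hence
\begin{equation}\label{eq:round}
\frac1{k\gamma}\sum_{j\in J}|c_j^\top v|\le\sum_j\xi_j|c_j^\top v|\le\frac{3\|v\|}R+4\mu(v).
\end{equation}

\topic{The output}
From now on $S$ and $X$ denote the final matrices. Summing \eqref{eq:round} over the $r$ rounds and using $R\ge4r\kappa\gamma$ gives
\[
\|Sv\|\le\|v\|+r\kappa\gamma\big(3\|v\|/R+4\mu(v)\big)\le2\|v\|+R\mu(v).
\]
We have $G=32(XS)S^{-1}$, where $XS$ and its inverse have norm at most $2$. Thus, for all $v$,
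\begin{equation}\label{eq:G}
\|Gv\|\le64\|S^{-1}v\|,\qquad 16\|G^{-\top}v\|\le\|Sv\|\le2\|v\|+R\mu(v).
\end{equation}
Also $\|S\|\le1+r\kappa\le R$ and $\|y\|\le(3R+1)/(64r)\le R$. This proves \eqref{C0}.

We claim that
\begin{equation}\label{eq:robust}
\|Gc_j\|\le\tfrac18+c_j^\top y\qquad\text{for all }j.
\end{equation}
By \eqref{eq:slack}, each round adds at least $-1/(16r)$ to $c_j^\top y$. So $c_j^\top y\ge-1/16$. There are two cases.
\begin{itemize}
\item Suppose $j$ was discarded in Line 5. That round added more than $\gamma/(128r^2)=64$ to $c_j^\top y$. So $c_j^\top y\ge64-1/16$, while $\|Gc_j\|\le64$.
\item Suppose $j$ was discarded in Line 8. By \eqref{eq:test}, and because $S$ only grows in the semidefinite order, $\|S^{-1}c_j\|^2\le c_j^\top S^{-1}c_j\le2^{-20}$. So $\|Gc_j\|\le1/16$ by \eqref{eq:G}.
\end{itemize}
In both cases \eqref{eq:robust} holds.

\topic{Perturbation}
Let $d(A,C)\le R^{-2}$, and scale the columns of $A$ so that $\|a_j\|=\|c_j\|\in[1/4,1]$. Then $\|a_j-c_j\|\le R^{-2}$.
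By \eqref{eq:robust} and \eqref{C0},
\[
\|Ga_j\|\le\tfrac18+a_j^\top y+2/R\le\|a_j\|+a_j^\top y,
\]
which is \eqref{C1}.
Moreover $\mu(v)\le\nu_A(v)+R^{-2}\|v\|$. So \eqref{eq:G} gives $16\|G^{-\top}v\|\le3\|v\|+R\nu_A(v)$, which implies \eqref{C2}.

\topic{Cost}
There are $r=O(\log n)$ rounds. Line 3 costs $\tO(mn)$ by Lemma~\ref{lm:grad}.
Lines 6--8 need $O(\log n)$ products and truncations of $O(\log n)$-short matrices, which cost $\tO(mn)$ by Lemma~\ref{lm:pack}. The hidden factors depend only on $n$. \QED

\subsection{Proof of Lemma \ref{lm:chain}}\label{app:chain}

Condition \eqref{C1} for $\Gamma_{t-1}A$ reads $\|\Gamma_ta_j\|-\|\Gamma_{t-1}a_j\|\le a_j^\top\Gamma_{t-1}^\top y_t$.
Summing over $t$ gives $a_j^\top y\ge\|\Gamma a_j\|-\|a_j\|$, which implies the first claim.

Let $A^\top u\ge0$ and $u_t=\Gamma_t^{-\top}u$. Then $(\Gamma_tA)^\top u_t=A^\top u\ge0$, so \eqref{C2} gives $4\|u_{t+1}\|\le\|u_t\|$. Hence
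\[
a_j^\top u=(\Gamma a_j)^\top u_T\le4^{-T}\|u\|\,\|\Gamma a_j\|,
\]
and the second claim follows. \QED

\subsection{Proof of Lemma \ref{lm:rescale}}\label{app:rescale}

Nonzero vectors satisfy $\|\hat a-\hat b\|\le2\|a-b\|/\|a\|$. Consequently, for invertible $\Gamma$,
\begin{equation}\label{eq:dist}
d(\Gamma A,\Gamma A')\le2\|\Gamma\|\,\|\Gamma^{-1}\|\,d(A,A').
\end{equation}
Line 2 moves each column by at most $\sqrt m\,R^{-4T-1}\le R^{-4T}/4$ and does not increase its norm.
So $1/4\le\|c_j\|\le1$ and $d(A,C)\le R^{-4T}$. Every $A'$ as in the lemma therefore has $d(A',C)\le2R^{-4T}$.

We use induction on $T$. For $T=1$, Lemma~\ref{lm:bp} applies.
For $T\ge2$ we have $2R^{-4T}\le R^{-2T}$, so the first recursive call produces a chain of length $T/2$ for $A'$.
By \eqref{C0}, $\|\Gamma'\|\,\|\Gamma'^{-1}\|\le R^T$. So \eqref{eq:dist} gives
\[
d(\Gamma'A',\Gamma'C)\le4R^{-3T}\le R^{-2T},
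\]
and the second call produces a chain for $\Gamma'A'$.
Together they form a chain for $A'$, and the last line returns its result.
The result is $O(T\log n)$-short, because each of the $T$ cuts is $O(\log n)$-short.

The matrix $C$ is truncated anew in every call. So all matrices in a call with parameter $T$ are $O(T\log n)$-short, with a constant that does not depend on the depth.
Line 1 tries $O(T\log n)$ exponents per column. By Lemma~\ref{lm:pack}, the truncation and the products cost $O(mnT\log n)$.
The total cost thus satisfies $c(T)\le2c(T/2)+O(mnT\log n)$ with $c(1)=mn\log^{O(1)}n$, which gives the bound. \QED

\subsection{Proof of Theorem \ref{thm:dual}}\label{app:dual}

By Lemmas~\ref{lm:rescale} and~\ref{lm:chain}, $a_i^\top y\ge-2^{2L}$ for all $i$.
For $j\in B$, take $x$ from Lemma~\ref{lm:cramer}(ii). Then $x_ja_j^\top y=-\sum_{i\ne j}x_ia_i^\top y\le n2^{3L}$, and hence
\[
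|a_j^\top y|\le2^{4L}\qquad(j\in B).
\]
For $j\in N$, Lemma~\ref{lm:cramer}(iii) and Lemma~\ref{lm:chain} give
\[
a_j^\top y\ge4^T2^{-2L}-2^{2L}\ge2^{10L}-2^{2L}>2^{8L}\qquad(j\in N).
\]
So Line 2 finds $B$ correctly.

By Line 4, $A_J^\top u=0$. The columns of $A_J$ span those of $A_B$, so $A_B^\top u=0$.
By Lemma~\ref{lm:cramer}(i), $\|z\|_\infty\le m2^L2^{4L}\le2^{6L}$. Thus $|a_j^\top z|\le m2^L2^{6L}\le2^{8L}$ for all $j$, and $A_N^\top u>0$.

The matrix $A$ is $L$-short and $L\le T<12L$. So Line 1 costs $\tO(mnL)$ by Lemma~\ref{lm:rescale}. The other lines cost $O(mnL)$. \QED

\subsection{Proof of Lemma \ref{lm:bpp}}\label{app:bpp}

For every $v$, some column has $\bar a_j^\top v\le-\|v\|/(4R)$. So $\|\bar A^\top v\|\ge\|v\|/(4R)$, which is the first claim.

Line 1 gives $\|c_j\|\le1$ and $\|c_j-\bar a_j\|\le1/(nR^3)$.
Put $\beta=1/(8R)$. The chosen column has $c_j^\top v\le-\beta\|v\|$, and $\beta\|v\|/2<t\le\beta\|v\|$. Hence
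\[
\|v+tc_j\|^2\le\|v\|^2-2t\beta\|v\|+t^2\le(1-\beta^2/2)\|v\|^2 .
\]
After $i$ iterations, $\|v\|\le n(1-\beta^2/4)^i$. This bounds the number of iterations.
It also shows that the step lengths sum to at most $4n/\beta=32Rn$, so $\|x\|_1\le33Rn$. Since $v=Cx$, at the end
\[
\|\bar Ax\|\le\frac1{32R}+\frac{33Rn}{nR^3}\le\frac1{16R}.
\]
Every step length exceeds $1/(512R^2)$, so $x$ and $v$ stay $O(\log n)$-short.
By Lemma~\ref{lm:pack}, each iteration costs $O(n\log n)$ operations. \QED

\subsection{Proof of Lemma \ref{lm:rho}}\label{app:rho}

Since $G$ is invertible, $(GA)^\top u\ge0$ implies $u=0$. So $\rho(GA)<0$.
Put $\delta=|\rho(GA)|$. We may assume $\delta\le1/(2R)$.
Choose a unit vector $u$ with $\nu_{GA}(u)=\delta$, and let $v=G^\top u+\delta y$. By \eqref{C1},
\[
a_j^\top v\ge-\delta\|Ga_j\|+\delta a_j^\top y\ge-\delta\|a_j\|,
\]
so $\nu_A(v)\le\delta$.

Condition \eqref{C1} also gives $\nu_A(y)\le1$. Then \eqref{C2} and \eqref{C0} give $\|G^{-\top}y\|\le R/2$.
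Hence $\|G^{-\top}v\|\ge1-\delta R/2\ge3/4$, and \eqref{C2} applied to $v$ gives $\|v\|\ge3-R\delta\ge2$.
Therefore $|\rho(A)|\le\nu_A(v)/\|v\|\le\delta/2$. \QED

\subsection{Proof of Theorem \ref{thm:primal}}\label{app:primal}

By Lemmas~\ref{lm:cramer}(iv), \ref{lm:rescale} and~\ref{lm:rho}, and since $T\ge5L$, we have $\rho(\bar A)=\rho(\Gamma A)\le-1/(2R)$.
So Lemma~\ref{lm:bpp} applies, and $I\preceq S\preceq16R^2nI$.

Let $w=X^\top\bar A\bar x$ and $x'=\bar x-16R^2\bar A^\top w$.
Since $\|SX^\top\|\le2$, we have $\|Sw\|\le2\|\bar A\bar x\|\le1/(8R)$. Therefore
\[
\|x'-\bar x\|^2=16R^2\,w^\top Sw\le16R^2\|Sw\|^2\le\tfrac14,
\]
and $x'\ge\1/2$. Moreover $\bar Ax'=(I-SX^\top)\bar A\bar x$ has norm at most $R^{-3T}$.

We have $D_{jj}>1/(2\|\Gamma a_j\|)\ge R^{-T}2^{-2L-1}$. So the vector $x=Dx'$ of Line 5 satisfies
\[
x_j>R^{-T}2^{-2L-2}\quad\text{for all }j,\qquad \|Ax\|=\|\Gamma^{-1}\bar Ax'\|\le R^{-2T}.
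\]
Line 6 makes $Ax=0$. By Lemma~\ref{lm:cramer}(i), it changes each coordinate by at most $2^{2L}R^{-2T}$.
This is less than $R^{-T}2^{-2L-2}$, so the output is positive.

All numbers in Lines 2, 4 and 5 are $O(L\log n)$-short. These lines cost $\tO(mnL)$ by Lemmas~\ref{lm:pack} and~\ref{lm:inv}.
Line 1 costs $\tO(mnL)$. Lines 3 and 6 cost $\tO(m^2n)$, and $m\le L$. \QED

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:real}}\label{app:main}

\topic{Theorem \ref{thm:main}}
The rows of $A_{HB}$ form a basis of the row space of $A_B$. So $A_{HB}$ has full row rank, no zero column, and the same null space as $A_B$.
That null space contains a positive vector, and the bounds \eqref{eq:L} remain valid.
Theorems~\ref{thm:dual} and~\ref{thm:primal} now give correctness and the operation count. There are at most $2T<24L$ rescalings.

The basic procedures use numbers of $O(m+\log^2n)$ bits after their input is truncated. A call of $\Res$ with parameter $t$ uses $O(m+t\log n)$ bits outside its subcalls, and the main algorithms use $O(L\log n)$ bits. All these lengths are $\tO(L)$.

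In the bit model we do not use Lemma~\ref{lm:pack}. We truncate and scale by shifting, multiply matrices entry by entry, and use integer arithmetic of quasi-linear cost. The costs are as follows.
\begin{itemize}
\item Algorithm~\ref{alg:bp} makes $\tO(m)$ matrix-vector products and $\tO(1)$ matrix products on numbers of $\tO(1)$ bits. It costs $\tO(m^2n)$.
\item A call of $\Res$ with parameter $t$ costs $\tO(m^2nt)$ outside its subcalls. The whole recursion costs $\tO(m^2nL)$.
\item Algorithm~\ref{alg:bpp} makes $\tO(m^2)$ matrix-vector products on numbers of $\tO(1)$ bits. It costs $\tO(m^3n)$.
\item The remaining lines make $\tO(m^2n)$ operations on numbers of $\tO(L)$ bits.
\end{itemize}
Since $m\le L$, the total is $\tO(m^2nL)$. \QED

\topic{Theorem \ref{thm:real}}
First divide each column by its largest absolute entry. Line 1 of $\Res$ then needs only $O(\log n)$ trials per column, and Line 2 produces a short matrix. So the cost bound of Lemma~\ref{lm:rescale} holds for real $A$.

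For $T=1,2,4,\dots$, compute $(\Gamma,y)=\Res(A,T)$, and return $y$ if $A^\top y>0$.
Otherwise form $\bar A=\Gamma AD$ as in Algorithm~\ref{alg:primal}, and run Algorithm~\ref{alg:bpp}. Abandon this run if an iteration fails to multiply $\|v\|^2$ by at most $1-\beta^2/2$, where $\beta=1/(8R)$.
If it returns $\bar x$, compute the exact orthogonal projection $x'$ of $\bar x$ onto the null space of $\bar A$. If $x'>0$, return $Dx'$, with the initial column scaling undone.
One trial costs $mn(T+m)\log^{O(1)}(nT)$ operations, and any returned vector is correct.

Let $T\ge\ell$. If $\rho(A)>0$, Lemma~\ref{lm:chain} gives $a_j^\top y\ge(4^T\rho(A)-1)\|a_j\|>0$ for all $j$.
If $\rho(A)<0$, Lemma~\ref{lm:rho} gives $\rho(\bar A)\le-1/(2R)$. Then Lemma~\ref{lm:bpp} gives $\|x'-\bar x\|\le4R\|\bar A\bar x\|\le1/4$, so $x'>0$.
The algorithm therefore stops with $T<2\ell$, and summing over the trials gives the bound. \QED

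\end{document}
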